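# The Price of Compromise: Training Errors on Barely Non-separable Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a well formed error function classifies a training set perfectly whenever a network without hidden units can do so. It is tempting to infer that it does nearly perfectly whenever the network can. We determine how far this fails on random tasks. The training vectors are standard Gaussian in $d$ dimensions, except for one signal coordinate that has a fixed density with Gaussian tails. We draw $k$ vectors beyond the last separable set, where $1\le k=o(d)$, so that the best weights make at most $k$ errors. For a convex well formed error function $h$ with a regular tail, we prove that with probability tending to one gradient descent makes
$$d\,(k/d)^{\rho^2+o(1)}$$
errors, where $\rho=h'(0)/h'(-\infty)$. For the entropy (logistic) error function, one inconsistent vector therefore costs $d^{3/4+o(1)}$ errors. We also give bounds for the critical points of non-convex error functions.

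## The Random Classification Task

As in Wittner and Denker [1], we multiply each input by its label $\pm1$. A weight vector $\mathbf w$ then makes an error on $\mathbf v$ if $\mathbf w\cdot\mathbf v\le0$. A set is *separable* if some $\mathbf w$ makes no error on it.

Let $\mathbf v_1,\mathbf v_2,\dots$ be independent copies of $\mathbf v=(\xi,\mathbf v')$, where $\mathbf v'$ is standard Gaussian in $\mathbb R^{d-1}$ and independent of $\xi$. We assume that $\xi$ has a density which does not depend on $d$, and that both limits
$$\lim_{x\to\infty}x^{-2}\log\Pr(\pm\xi>x) \tag{1}$$
exist and are finite and negative. This covers Gaussian inputs labeled at random, by a logistic or probit teacher of fixed strength, or by a threshold unit whose answers are flipped at a fixed rate in $(0,1/2]$. It also covers two standard Gaussian clouds with opposite centers a fixed distance apart.

Let $\tau$ be the least $n$ for which $\{\mathbf v_1,\dots,\mathbf v_n\}$ is not separable. Our training set is
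$$F:=\{\mathbf v_1,\dots,\mathbf v_N\},\qquad N:=\tau-1+k, \tag{2}$$
where $k=k(d)$ is any sequence of integers with $1\le k=o(d)$. We write $\operatorname{err}(\mathbf w)$ for the number of errors on $F$.

## A Class of Error Functions

Let $E(\mathbf w)=\sum_{i\le N}h(\mathbf w\cdot\mathbf v_i)$, and suppose that $\varphi:=-h'$ is continuous. The function is *well formed* if $\varphi\ge0$, $\inf_{s\le0}\varphi(s)>0$, and $h$ is bounded below. Wittner and Denker proved that gradient descent then separates every separable set (see also [2]). They suggested that on other sets it satisfies as many vectors as possible, and that $h(s)=(b-s)_+^2$ is representative of the class.

We say that $h$ has a *regular tail* if, for some $s_1>0$, $\varphi$ is positive on $(-\infty,s_1]$ and $s^2\varphi(s)$ is non-increasing on $[s_1,\infty)$. Define
$$\rho_-:=\frac{\inf_{s\le0}\varphi(s)}{\sup_s\varphi(s)},\qquad \rho_+:=\frac{\sup_{s\ge0}\varphi(s)}{\liminf_{s\to-\infty}\varphi(s)}, \tag{3}$$
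where an infinite denominator gives zero. For convex $h$, both equal $\rho:=h'(0)/h'(-\infty)$.

**Theorem.** *Let $h$ be well formed with continuous derivative, let $F$ be as in (1) and (2), and fix $\epsilon>0$. With probability tending to one as $d\to\infty$:*

*(a) $d\,(k/d)^{1+\epsilon}\le\min_{\mathbf w}\operatorname{err}(\mathbf w)\le k$.*

*(b) If $h$ has a regular tail, every critical point of $E$ has $\operatorname{err}(\mathbf w)\ge d\,(k/d)^{\rho_+^2+\epsilon}$.*

*(c) Every critical point of $E$ has $\operatorname{err}(\mathbf w)\le d\,(k/d)^{\rho_-^2-\epsilon}$.*

We will see that, almost surely, every nonzero $\mathbf w$ has some $\mathbf w\cdot\mathbf v_i<0$. Hence $E\to\infty$ as $|\mathbf w|\to\infty$. Every path of gradient descent is thus bounded, and the theorem applies to all of its limit points.

Here are three convex examples with regular tails. The counts hold up to a factor $(d/k)^{o(1)}$.

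| Error function | $\rho$ | Errors |
|---|---|---|
| $h(s)=(b-s)_+^2$, $b>0$ | $0$ | $d$ |
| entropy, $h(s)=\log(1+e^{-s})$ | $1/2$ | $d^{3/4}k^{1/4}$ |
| $\varphi(s)=\min\{1/\rho,\,(1-s)_+\}$ | any in $(0,1]$ | $d^{1-\rho^2}k^{\rho^2}$ |

It is known that convex error functions can do very badly on specially constructed tasks [3, 4]. For random tasks, Cover [5] and Candès and Sur [6] located the separability threshold. At a fixed ratio $N/d$ above the threshold, minimizers have been described by replica calculations [7, 8] and by rigorous limit theorems [9, 10, 11]. These are the closest earlier results. An expansion of their equations near the threshold might suggest our exponent, although we know of no such statement. Those limit theorems resolve only quantities of order $d$, and do not cover $k=o(d)$. Our range includes values of $k$ far below the fluctuations of $\tau$ itself, which are of order $\sqrt d$ for random labels.

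We borrow from the physics of jamming [12, 13] the view of the numbers $\varphi(\mathbf w\cdot\mathbf v_i)$ as forces. Call a nonzero $\lambda\in\mathbb R^N$ a *balance* if $\lambda\ge0$ and $\sum_i\lambda_i\mathbf v_i=0$. At a critical point the forces form a balance. We will show that all balances are nearly proportional to a single one, whose entries have a Gaussian tail. The $k$ spare vectors can relieve roughly the $k$ largest forces and no more. So $\varphi(-\infty)$ corresponds to the level exceeded with probability $k/d$, and errors begin at $\rho$ times that level.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "with high probability" means with probability tending to one. We put
$$\Lambda:=d/k,\qquad L:=\log\Lambda,\qquad \ell:=\log d.$$

## The First Non-separable Training Set

We first single out one balance and find its exact distribution. The device of summing over the possible optimal bases of a linear program comes from the average-case analysis of the simplex method [14]. We assume that any $d$ of the training vectors are linearly independent, as is almost surely true.

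For $B\subset\{2,\dots,n-1\}$ with $|B|=d-1$, put $I:=\{2,\dots,n-1\}\setminus B$. Let $\Omega_B$ be the event that both of the following hold.

1. There is a balance $\mu$ with support $B\cup\{1,n\}$.
2. There is a vector $\mathbf u$ with $\mathbf u\cdot\mathbf v_i=0$ on $B$ and $\mathbf u\cdot\mathbf v_i>0$ on $I\cup\{1\}$.

**Proposition 1.** *The event $\tau=n$ is the disjoint union of the events $\Omega_B$.*

On $\Omega_B$, the balance rules out separation of the first $n$ vectors, while a perturbation of $\mathbf u$ separates the first $n-1$. So $\tau=n$.

Conversely, let $\tau=n$. The origin is in the convex hull of the first $n$ vectors, so they carry a balance. The vectors in its support span $\mathbb R^d$, so no nonzero $\mathbf w$ has $\mathbf w\cdot\mathbf v_i\ge0$ for all $i\le n$. Therefore
$$Q:=\{\mathbf w:\ \mathbf w\cdot\mathbf v_i\ge0\text{ for }i<n,\ \ \mathbf w\cdot\mathbf v_n=-1\}$$
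is a non-empty bounded polytope. The maximum of $\mathbf w\cdot\mathbf v_1$ on $Q$ is positive. It is attained at a vertex $\mathbf u$, whose $d-1$ active constraints form a set $B$. Optimality gives
$$\mathbf v_1+\sum_{i\in B}\mu_i\mathbf v_i+\mu_n\mathbf v_n=0, \tag{4}$$
with $\mu_i\ge0$ and $\mu_n=\mathbf u\cdot\mathbf v_1>0$. No coefficient vanishes, so $\Omega_B$ holds. Finally, on any $\Omega_B$, equation (4) shows that a multiple of $\mathbf u$ is the unique maximizer. This determines $B$. Q.E.D.

From now on $B$, $I$, $\mu$ and $\mathbf u$ refer to this unique choice. We scale $\mathbf u=(t,\mathbf u')$ so that $|\mathbf u'|=1$, and give $\mu$ an independent length with the $\chi_d$ distribution. Put $r_i:=\mathbf u\cdot\mathbf v_i$, and regard $\mu$, $r$ and $\xi=(\xi_i)$ as vectors in $\mathbb R^N$.

Let $G$ be the $N\times(d-2)$ matrix whose rows are the projections of the $\mathbf v_i'$ on $\mathbf u'^\perp$. Then
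$$\sum_i\lambda_i\mathbf v_i=0\quad\Longleftrightarrow\quad \xi\cdot\lambda=0,\quad r\cdot\lambda=0,\quad G^{T}\lambda=0. \tag{5}$$
Define $X:=\{\delta\in\mu^\perp: G^T\delta=0\}$.

To describe these objects we use an auxiliary experiment. Take an angle $\psi$ uniform on $(0,\pi/2)$, copies $\bar\xi,\xi_1,\xi_2,\dots$ of the signal, and standard normals $z_\perp,z_0,z_2,z_3,\dots$, all independent. Put
$$\xi_0:=\xi_1\sin\psi+\bar\xi\cos\psi,\qquad \xi_\perp:=\xi_1\cos\psi-\bar\xi\sin\psi,$$
$$\Psi_n(t):=\sum_{i\in\{0,2,\dots,n-1\}}\xi_i(z_i-t\xi_i)_+ .$$
Call $n$ *admissible* if $\Psi_n$ has a zero $t_n$ at which exactly $d-1$ of the numbers $z_i-t_n\xi_i$ with $1<i<n$ are positive, and
$$\mu_0:=z_0-t_n\xi_0>0,\qquad R:=t_n\xi_\perp-z_\perp>0.$$
Such a zero is unique, because $\Psi_n$ is non-increasing and is strictly decreasing there. For admissible $n$, set $t=t_n$ and
$$\begin{gathered}\mu_i=(z_i-t\xi_i)_+,\qquad r_i=(t\xi_i-z_i)_+\qquad(1<i<n),\\ (\mu_1,\mu_n)=\mu_0(\sin\psi,\cos\psi),\qquad (r_1,r_n)=R(\cos\psi,-\sin\psi).\end{gathered} \tag{6}$$

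**Proposition 2.** *(a) For any event $\mathcal E$ determined by $t$, $\mu$ and $r_1,\dots,r_n$,*
$$\Pr(\tau=n,\ \mathcal E)=\pi\,\mathbb E[\mu_0R;\ n\text{ admissible},\ \mathcal E], \tag{7}$$
*where the right side refers to the auxiliary experiment.*

*(b) Condition on $\tau,B,\xi,t,\mu,r$. If a uniformly random subspace of codimension $d-2$ in $\mu^\perp$ has some property with probability $q$, then $X$ has it with probability at most $d\sqrt q$.*

We use the following case of the linear Blaschke–Petkantschin formula [15]. The unit normal to the columns of a standard Gaussian $(j+1)\times j$ matrix is uniform. Given that normal, the matrix, viewed as a $j\times j$ matrix, has density proportional to $|\det|$ with respect to the standard Gaussian law.

Fix $n$ and $B$, and condition on the $\xi_i$ but not on $\Omega_B$. Define $\mathbf u$ as the normal to the vectors in $B$, and $\mu$ as the linear dependency on $B\cup\{1,n\}$. Choose their signs by fair coins.

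Rotate $\mathbb R^B$ so that $\xi_B$ lies along the first axis. Then $\mathbf u'$ is normal to the last $d-2$ rows of the rotated matrix $(\mathbf v_i')_{i\in B}$, and its product with the first row is $-t|\xi_B|$. Hence $t$ is $N(0,|\xi_B|^{-2})$. Given $\mathbf u$, the matrix $G_B$ is Gaussian weighted by $|\det[\xi_B\ G_B]|$. Outside $B$, the $r_i$ are independent $N(t\xi_i,1)$ variables, and the rows of $G$ are standard Gaussians independent of everything so far.

Write $(r_1,r_n)=R(\cos\psi,-\sin\psi)$ with $R>0$ and $0\le\psi<2\pi$, and take $\bar\xi=\xi_n$. The merged vector $\mathbf v_0:=\mathbf v_1\sin\psi+\mathbf v_n\cos\psi$ is normal to $\mathbf u$. So $\mu$ corresponds, as in (6), to a dependency $\tilde\mu$ on $B\cup\{0\}$. Tildes will indicate this index set.

The unit vector $\hat\mu:=\tilde\mu/|\tilde\mu|$ is normal to $\tilde\xi$ and to the columns of $\tilde G$. By Cramer's rule,
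$$|\det[\xi_B\ G_B]|=|\hat\mu_0|\,|\tilde\xi|\,|\Delta|,$$
where $\Delta$ is the determinant of $\tilde G$ projected on $\tilde\xi^\perp\cap\tilde\mu^\perp$. Apply the Blaschke–Petkantschin formula again, inside $\tilde\xi^\perp$. It shows that $\hat\mu$ has density proportional to $|\hat\mu_0|$ on the sphere of $\tilde\xi^\perp$. It also shows that, given $\mu$, the matrix $G$ has density $\Delta^2/\mathbb E\Delta^2$ with respect to a standard Gaussian matrix with columns in $\mu^\perp$. The second moment of this density is $\prod_{j=1}^{d-2}(j+2)/j\le d^2$. Since $\Omega_B$ is determined by $\mu$ and $r$, the Cauchy–Schwarz inequality gives (b).

With its $\chi_d$ length, $\tilde\mu$ is standard Gaussian on $\tilde\xi^\perp$ weighted by $|\mu_0|$. The normalizing constant is $\sqrt{2/\pi}\,|\xi_B|/|\tilde\xi|$. Write $\gamma$ for the standard Gaussian density in the appropriate dimension. The joint density of $(t,R,\psi,r_I,\tilde\mu)$ is
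$$|\xi_B|\gamma(t|\xi_B|)\cdot R\,\gamma(t\xi_0)\gamma(R-t\xi_\perp)\cdot\gamma(r_I-t\xi_I)\cdot\sqrt{\frac\pi2}\,\frac{|\mu_0||\tilde\xi|}{|\xi_B|}\gamma(\tilde\mu).$$
Substitute $\tilde z=\tilde\mu+t\tilde\xi$, $z_I=t\xi_I-r_I$ and $z_\perp=t\xi_\perp-R$. The Jacobian is $|\tilde\xi|$, and $\gamma(t|\xi_B|)\gamma(t\xi_0)\gamma(\tilde\mu)=\gamma(\tilde z)/\sqrt{2\pi}$. So the density of $(z,\psi)$ is $\frac12|\mu_0|R\,\gamma(z)$ on the set where $R>0$.

The event that $\Omega_B$ holds and both coins give the right orientation is $\{0<\psi<\pi/2,\ \tilde\mu>0,\ r_I>0\}$. On it, the equation $\tilde\mu\cdot\tilde\xi=0$ reads $\Psi_n(t)=0$. Multiply by $4$ for the coins and by $\pi/2$ for the range of $\psi$, and sum over $B$. This gives (7). Q.E.D.

## Comparison with Independent Forces

Let $Z$ be standard normal and independent of the signal $\xi$. The function $\mathbb E(Z-t\xi)_+^2$ is strictly convex in $t$ and tends to infinity at both ends. Let $t_*$ be its minimizer and put $Y:=Z-t_*\xi$. Then $\mathbb E\,\xi Y_+=0$, and $Y$ has a bounded, positive, continuous density.

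By (1) there is $\nu>0$ with $\log\Pr(Y>y)\sim-y^2/(2\nu^2)$. (The upper bound is Chernoff's. The lower bound comes from multiplying the tails of the two summands.) So with $H:=\nu\sqrt{2L}$,
$$\Pr(Y>xH)=\Lambda^{-x^2+o(1)}\qquad\text{for fixed }x>0. \tag{8}$$

Each half-space $\{\mathbf v:\mathbf w\cdot\mathbf v\le0\}$ has probability at least $\frac12\min\{\Pr(\xi>0),\Pr(\xi<0)\}$. These sets form a class of VC dimension $d$, so with high probability $O(d)$ samples meet all of them [16]. Hence $\tau\le C_0d$ with high probability, for some integer $C_0$.

**Proposition 3.** *Let $\mathcal S$ be a set of sequences $(Y_2,\dots,Y_{C_0d})$ which has probability $1-o(\ell^{-10})$ for independent copies of $Y$. With high probability some sequence in $\mathcal S$ satisfies*
$$|\mu_i-r_i-Y_i|\le \ell^4/\sqrt d\qquad(1<i<\tau),$$
*and also $|t-t_*|\le1$ and $\mu_0,R\le\ell^{1/3}$.*

With high probability $\tau\le C_0d$ and $|\xi_B|\ge|(\xi_1,\xi_\tau)|$, because the signal is sub-Gaussian and has no atom at zero. We restrict (7) to this event. There $\mu_0\le|\tilde z|$ and $R\le|\tilde z|+|z_\perp|$. So by Cauchy–Schwarz we may ignore auxiliary events whose probability is smaller than every power of $d$.

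Put $Y_i=z_i-t_*\xi_i$. By the Chernoff and Bernstein inequalities, we may thus assume the following for indices up to $C_0d$.

- All $|z_i|$ and $|\xi_i|$, including those with index $0$ or $\perp$, are at most $\ell$.
- Over any $j$ consecutive indices $i\ge2$, we have $|\sum\xi_i(Y_i)_+|\le\ell^2\sqrt j$, and at least $cj-\ell^2$ of the $Y_i$ exceed $1$.
- $\sum_{i=2}^d\xi_i^2\,1\{Y_i>1\}\ge cd$.
- Any interval of length $x$ inside $[t_*-1,t_*+1]$ contains at most $Cdx+\ell^2$ of the ratios $z_i/\xi_i$. (These ratios have a bounded density.)

For $n>d$, it follows that $|\Psi_n(t_*)|\le C\ell^2\sqrt d$ and that $\Psi_n$ has slope at most $-cd$ within $1/\ell$ of $t_*$. Therefore
$$|t_n-t_*|\le C\ell^2/\sqrt d,\qquad |z_i-t_n\xi_i-Y_i|\le C\ell^3/\sqrt d,\qquad \mu_0R\le C\ell^2.$$

Suppose that both $n$ and $n+j$ are admissible. Then
$$|\Psi_{n+j}(t_n)|\le\ell^2\sqrt j+Cj\ell^4/\sqrt d\le C\ell^4\sqrt j,$$
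so $|t_{n+j}-t_n|\le C\ell^4\sqrt j/d$. In passing from $n$ to $n+j$, the set of indices with $z_i>t\xi_i$ gains at least $cj-\ell^2$ members and loses at most $C\ell^4\sqrt j$. Its size does not change, so $j\le C\ell^8$.

Consequently the weights in (7), summed over $n$, total at most $C\ell^{10}$. We may therefore also ignore auxiliary events of probability $o(\ell^{-10})$. One such event is that $(Y_i)\notin\mathcal S$. By sub-Gaussianity, another is that $|Y_0|+|Y_\perp|>\ell^{1/4}$. Q.E.D.

We now list the consequences that we need. Each holds with high probability. Let $J:=\{1\}\cup\{\tau,\dots,N\}$, so that $B$, $I$ and $J$ partition the indices and $|J|=k+1$.

**(P1)** For all $x\in[d^{-0.45},1]$, the sets $\{i\in B:\mu_i\le x\}$ and $\{i\in I:r_i\le x\}$ have between $cxd$ and $Cxd$ members.

**(P2)** $|\mu|\le C\sqrt d$. Any fixed non-degenerate interval in $(0,\infty)$ contains at least $cd$ of the $\mu_i$ with $i\in B$.

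**(P3)** For fixed $0<x<1$, the number of $\mu_i$ exceeding $xH$ is $d\Lambda^{-x^2+o(1)}$.

**(P4)** Fix $x>1$ and $0<a<\min\{1/10,(x^2-1)/3\}$. If $k\le d^a$, then $\max_i\mu_i\le xH$. If $k>d^a$, then $\sum_i(\mu_i-xH)_+^2\le k\Lambda^{-a}$.

**(P5)** For fixed $0<\epsilon<1$, we have $|r_J|^2\le k\Lambda^\epsilon$. If $k>d^a$, then each of the conditions $r_i\ge1$ and $r_i\le-1$ holds for at least $ck$ indices $i>\tau$.

**(P6)** $\sum_{i\le N}\xi_i^4\le Cd$. At least $cd$ indices in $B$ have both $\mu_i\ge1$ and $|\xi_i|\ge c$.

Properties (P1) to (P3) follow from Proposition 3, equation (8), and Chernoff bounds. For lower bounds use the indices up to $d$, and for upper bounds use those up to $C_0d$.

For (P4), choose $x'<x$ with $x'>\sqrt{1+3a}$. The probability that $(Y-x'H)_+$ is nonzero is at most $\Lambda^{-1-3a}$, and so are its second and fourth moments. Use a union bound when $k\le d^a$, and Chebyshev's inequality otherwise. In both cases the independent sequence fails with probability $O(d^{-a})$. The entries $\mu_1,\mu_\tau\le\ell^{1/3}$ are harmless, because $H\ge c\sqrt\ell$ in the first case and $k\Lambda^{-a}\ge d^{a^2}$ in the second.

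For (P5), condition on the first $\tau$ vectors. The later $r_i$ are then independent copies of $t\xi+Z$, while $r_1^2+r_\tau^2\le\ell^{2/3}$ and $k\Lambda^\epsilon\ge d^\epsilon$. Property (P6) follows from the law of large numbers, (P2), and the absence of an atom at zero.

In the next two sections we condition on data satisfying these properties, so that only $X$ is random. We let $g$ be an independent standard Gaussian vector in $\mathbb R^N$. A 1-Lipschitz function of $g$ has variance at most $1$, so its mean is within $1$ of its median.

## Rigidity of the Forces

Fix $0<\epsilon<1/2$, and put
$$K^2:=k\Lambda^{2\epsilon},\qquad \theta:=(K^2/d)^{1/3},\qquad m:=\theta d=K^2/\theta^2 .$$
Then $\theta L\to0$, $m\ge d^{2/3}$ and $k=o(m)$. Define the convex body
$$\mathcal D:=\Big\{\delta:\ |\delta|\le\theta\sqrt d,\ \ \sum_i(|\delta_i|-\theta L)_+^2\le K^2\Big\}.$$

**Proposition 4.** *With high probability, every balance is a positive multiple of a vector $\mu+\delta$ with $\delta\perp\mu$ and $\delta\in\mathcal D$.*

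We use Gordon's escape theorem [17, 18]. If $T$ is a closed subset of the unit sphere and $w:=\mathbb E\sup_{y\in T}g\cdot y<\sqrt{j-1}$, then a uniformly random subspace of codimension $j$ meets $T$ with probability at most $\exp(-(\sqrt{j-1}-w)^2/2)$.

A balance has the form $b\mu+\delta$ with $b\ge0$, $\delta\in X$ and $r\cdot\delta=0$. Suppose that $b=0$ or that $\delta/b\notin\mathcal D$. Then a positive multiple of $\delta$ lies in
$$\mathcal B:=\{\delta\in\partial\mathcal D:\ \delta\perp\mu,\ \delta\ge-\mu,\ r\cdot\delta=0\}.$$
So it suffices to show that $X$ misses $\mathcal B$.

Let $\delta\in\mathcal B$. Since $r$ vanishes on $B$, (P5) gives
$$\sum_{i\in I}r_i\delta_i\le|r_J|\,\big(K+\theta L\sqrt{k+1}\big)\le\eta K^2,\qquad \eta:=2\Lambda^{-\epsilon/2}. \tag{9}$$
Put $\beta:=1/(\theta\sqrt\eta)$. Define $p_i:=(g_i-\beta r_i)_+$ on $I$ and $p_i:=g_i$ elsewhere. Since $1/\beta\ge d^{-1/3}$, (P1) gives
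$$\mathbb E|p_I|^2\le\sum_{i\in I}e^{-\beta^2r_i^2/2}\le Cd/\beta=o(m).$$
There are $d+k$ indices outside $I$. So with high probability $g$ has the following three properties, none of which involves $\delta$.

- $|p|^2\le d+o(m)$.
- $\sum_i(|g_i|-L)_+^2=o(m)$.
- At least $cm$ indices in $B$ have $\mu_i\le\theta$ and $g_i\le-2$.

Write $y:=\sqrt d\,\delta/|\delta|$ and $\zeta:=\theta\sqrt d/|\delta|\ge1$, so that $y=\zeta\delta/\theta$. We claim that
$$|y-p|^2\ge cm\zeta^2. \tag{10}$$
If the first constraint of $\mathcal D$ is tight, then $\zeta=1$. At each index in the third property we then have $y_i\ge-1$ and $p_i\le-2$, which gives (10). If the second constraint is tight, the vector with entries $(|y_i|-L)_+$ has length at least $\zeta K/\theta=\zeta\sqrt m$. Since $|p_i|\le|g_i|$, the corresponding vector for $p$ has length $o(\sqrt m)$. This gives (10) again.

On $I$ we have $y_i\ge0$, so $g_iy_i\le p_iy_i+\beta r_iy_i$. By (9) and (10),
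$$g\cdot y\le\tfrac12\big(|p|^2+d-|y-p|^2\big)+\sqrt\eta\,m\zeta\le d-cm .$$
This holds for all $\delta\in\mathcal B$ at once. Hence the radial projection of $\mathcal B$ on the unit sphere has $w\le\sqrt d-cd^{1/6}$. By Gordon's theorem and Proposition 2(b), $X$ meets $\mathcal B$ with probability at most $d\exp(-cd^{1/3})$. Q.E.D.

Call a balance *normalized* if $\lambda-\mu\perp\mu$. Such a balance differs from $\mu$ by more than $2$ in at most $k\Lambda^{2\epsilon}$ entries. When $2\epsilon<1-x^2$, this number is negligible beside the count in (P3). So for each fixed $0<x<1$, with high probability all normalized balances satisfy, uniformly,
$$|\lambda-\mu|=o(\sqrt d),\qquad \#\{i:\lambda_i>xH\}=d\Lambda^{-x^2+o(1)}. \tag{11}$$

## Relieving the Largest Forces

Equation (11) says that the largest force cannot be brought much below $H$. We now show that it can be brought down to about $H$.

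**Proposition 5.** *Fix $x$ and $a$ as in (P4). With high probability, for every set $A$ of at most $k\Lambda^{-3a}$ indices, there is a balance $\lambda'$ which vanishes on $A$ and satisfies*
$$\max_i\lambda_i'\le xH+1,\qquad |\lambda'-\mu|=o(\sqrt d).$$

If $k\le d^a$, then $A$ is empty and we take $\lambda'=\mu$. Suppose that $k>d^a$, and now put
$$D^2:=k\Lambda^{-a},\qquad \sigma:=(D^2/d)^{1/3},\qquad m:=\sigma d=D^2/\sigma^2 .$$
Then $D^2\ge d^{a^2}$, $\sigma\ge d^{-0.37}$ and $m^2/d\ge k\Lambda^{1/4}$. Also $|A|=o(k)$ and $k=o(m)$.

We use the kinematic bound of Amelunxen, Lotz, McCoy and Tropp [19, Theorem I and Proposition 2.4]. Let $\mathcal C$ be a closed convex cone in a space of dimension at most $N$, and let $\Pi_{\mathcal C}$ be the projection on it. If $\mathbb E|\Pi_{\mathcal C}g|^2\ge j+u$ with $u>0$, then a uniformly random subspace of codimension $j$ meets $\mathcal C$ only at zero with probability at most $4e^{-u^2/(8N)}$.

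Fix $A$. Let $\mathcal T$ be the compact convex set of all $\delta$ such that
$$\xi\cdot\delta=r\cdot\delta=0,\qquad 0\le\mu+\delta\le xH+1,\qquad(\mu+\delta)_A=0,\qquad|\delta|\le2\sigma\sqrt d .$$
Let $P$ be the projection on $\mu^\perp$. By (5), it suffices that $X$ meet $P\mathcal T$. This is automatic if $0\in P\mathcal T$. Otherwise, let $\mathcal C$ be the closed cone generated by $P\mathcal T$. We will build a point of $\mathcal T$ that is well aligned with $g$.

Set $y_i:=g_i$ for those $i\notin A$ which satisfy one of
$$i\in B,\ \ \mu_i\ge\sigma L,\ \ |g_i|\le L;\qquad\qquad i\in I,\ \ r_i\le\sigma L^2,\ \ 0\le g_i\le L.$$
Set $y_i:=0$ otherwise. By (P1), the first group contributes at least $d-CLm$ to $\mathbb E|y|^2$, and the second contributes at least $cL^2m$. The variance is $O(d)$. So with high probability
$$d+cL^2m\le g\cdot y=|y|^2\le2d. \tag{12}$$

The second group has at most $CL^2m$ members, which gives $|\sigma r\cdot y|\le CL^5D^2$. By Hölder's inequality and (P6),
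$$|\xi_I\cdot y_I|\le CL(L^2m)^{3/4}d^{1/4}=o(\sqrt{md}).$$
The sum $\xi_B\cdot y_B$ has mean zero and variance $O(d)$. So with high probability $|\sigma\xi\cdot y|\le D\sqrt d$.

We make three corrections to $\sigma y$.

1. Subtract $e$, where $e_i=\mu_i$ on $A$ and $e_i=(\mu_i-xH)_+$ elsewhere. By (P4), $|e|\le D+xH\sqrt{|A|}\le2D$. Only the indices $1$ and $\tau$ contribute to $r\cdot e$, so $|r\cdot e|\le2RD\le D^2$.

2. Let $f^\pm$ be the indicator of $\{i>\tau:\ i\notin A,\ \pm r_i\ge1\}$. Add a non-negative multiple of $f^+$ or $f^-$ to make the product with $r$ zero. By (P5), the multiplier is at most $CL^5\Lambda^{-a}=o(1)$, and the added vector has length at most $D$.

3. Let $f_i^0=\operatorname{sign}\xi_i$ at the indices of (P6) outside $A$, and $f_i^0=0$ elsewhere. Add a multiple of $f^0$ to make the product with $\xi$ zero. That product was $O(D\sqrt d)$, so the multiplier is $O(D/\sqrt d)=o(1)$ and the added vector has length $O(D)$. The product with $r$ is unchanged.

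The result $\delta$ lies in $\mathcal T$. Indeed, $\sigma y_i\ge-(\mu_i-e_i)$ for every $i$, and the third correction touches only entries with $\mu_i-e_i\ge1$. Every entry of $\delta+e$ is $o(1)$, and vanishes on $A$. Finally, $|\delta|\le\sigma|y|+O(D)\le2\sigma\sqrt d$.

Let $U$ be the span of $\mu,e,f^+,f^-,f^0$. It does not depend on $g$, and its vectors vanish on $I$. Outside $I$ the $y_i$ are independent and centered, with variance at most $1$. So the projections of $g$ and $y$ on $U$ have mean square at most $5$, and with high probability both have length at most $\sqrt m$.

We then have $P\delta/\sigma=y+y'$, with $y'\in U$ and $|y'|\le C\sqrt m$. By (12), with high probability
$$|\Pi_{\mathcal C}g|^2\ge\frac{\big(g\cdot(y+y')\big)^2}{|y+y'|^2}\ge\frac{(|y|^2-Cm)^2}{|y|^2+Cm}\ge d+m .$$
Hence $\mathbb E|\Pi_{\mathcal C}g|^2\ge(\sqrt{d+m}-1)^2\ge d+m/2$, uniformly in $A$.

A uniformly random subspace of codimension $d-2$ therefore misses $P\mathcal T$ with probability at most $4\exp(-ck\Lambda^{1/4})$. The number of sets $A$ is at most $\exp(CLk\Lambda^{-3a})\le e^k$, and $k\Lambda^{1/4}\ge d^{1/4}$. A union bound and Proposition 2(b) finish the proof. Q.E.D.

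Part (a) of the theorem follows. Every $\mathbf w$ makes an error on the support of every balance, so its errors cannot be confined to any such set $A$. Taking $3a\le\epsilon$ gives the lower bound. A vector separating the first $\tau-1$ training vectors gives the upper bound.

## Failure to Satisfy as Many as Possible

We now prove part (b). If $\rho_+\ge1$ it follows from (a), so fix $x$ with $\rho_+<x<1$. Put $\varphi_+:=\sup_{s\ge0}\varphi(s)$. By (3), there are $\alpha>0$ and $s_2>0$ such that
$$\varphi(s)\ge(1+\alpha)^2\varphi_+/x\qquad\text{for }s\le-s_2. \tag{13}$$
Proposition 5 supplies a balance $\lambda'$ with $\max_i\lambda_i'\le(1+\alpha)H$ and $|\lambda'-\mu|=o(\sqrt d)$.

Let $\mathbf w$ be any critical point, and write $o_i:=\mathbf w\cdot\mathbf v_i$ for its outputs. Some output is non-positive, so the forces are not all zero. By Proposition 4,
$$\varphi(o_i)=\kappa\lambda_i \tag{14}$$
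for some $\kappa>0$ and some normalized balance $\lambda$. We claim that, for large $d$,
$$\kappa\ge\varphi_+/(xH). \tag{15}$$

Suppose not. Since both $\lambda$ and $\lambda'$ are balances,
$$\sum_io_i\big((1+\alpha)\lambda_i'-\lambda_i\big)=0. \tag{16}$$
We divide the terms into three groups.

If $o_i\le-s_2$, then (13) gives $\lambda_i\ge(1+\alpha)^2H\ge(1+\alpha)\lambda_i'$. These terms are non-negative.

If $-s_2<o_i\le s_1$, then $\varphi(o_i)\ge c$, so $\lambda_i\ge cH$. Both $|\lambda|$ and $|\lambda'|$ are $O(\sqrt d)$, and $H\to\infty$. So there are $o(d)$ such terms, and by Cauchy–Schwarz their sum is $o(d)$.

The terms with $o_i>s_1$ total at least
$$\alpha\sum_{o_i>s_1}o_i\lambda_i'-\sum_{o_i>s_1}o_iq_i,\qquad q_i:=(\lambda_i-\lambda_i')_+\le\lambda_i. \tag{17}$$
For large $d$, $\kappa$ is below the infimum of $\varphi$ on $(-\infty,s_1]$. Since the tail is regular, there is $\bar s>s_1$ with $\varphi(\bar s)=\kappa$, and $\lambda_i<1$ implies $o_i>\bar s$. By (P2), at least $cd$ of the $\mu_i$ lie in $[1/4,1/2]$. All but $o(d)$ of these indices have $\lambda_i<1$ and $\lambda_i'>1/8$. So the first sum in (17) is at least $c\bar sd$.

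In the second sum, either $o_i\le\bar s$, or regularity gives $o_i^2\lambda_i\le\bar s^2$. In both cases $o_iq_i\le\bar s(q_i+\sqrt{q_i})$. Since $|q|=o(\sqrt d)$ and $N=O(d)$, the second sum is $o(\bar sd)$.

The left side of (16) is therefore positive, a contradiction. All the estimates are uniform in $\mathbf w$, so (15) holds at every critical point.

By (14) and (15), each index with $\lambda_i>xH$ has $\varphi(o_i)>\varphi_+$, and hence $o_i<0$. By (11) there are $d\Lambda^{-x^2+o(1)}$ such indices. Choosing $x$ close to $\rho_+$ proves (b). Q.E.D.

## A Property to Guarantee Few Errors

It remains to prove part (c). If $\rho_-=0$, it follows from $N=O(d)$. Otherwise $\varphi$ is bounded. Fix $0<x<1$ and write the forces as in (14), which does not require a regular tail.

By (11), some $\lambda_i$ exceeds $xH$, so $\kappa<\sup\varphi/(xH)$. Every misclassified vector then has
$$\lambda_i\ge\frac{\inf_{s\le0}\varphi(s)}{\kappa}>\rho_-xH .$$
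By (11) again, there are at most $d\Lambda^{-\rho_-^2x^2+o(1)}$ such vectors. Choosing $x$ close to $1$ proves (c). Q.E.D.

## The Quality of the Compromise

All well formed error functions succeed on a separable set, but one further training vector can tell them apart. For convex $h$ with a regular tail, the number of errors on our tasks exceeds the least possible number by the factor
$$(d/k)^{1-\rho^2+o(1)}.$$
Within this class, the suggestion of Wittner and Denker holds at the level of exponents exactly when $\rho=1$, that is, when $h$ pushes equally hard on all misclassified vectors. Their representative function has the worst possible exponent. The exponent does not depend on the strength of the signal.

The theorem determines exponents, and says nothing about the factors hidden in the $o(1)$. For non-convex functions with $\rho_-<\rho_+$, its two bounds need not meet. The proof uses the Gaussian distribution of $\mathbf v'$ throughout, and we make no claim about other inputs, hidden units, or errors outside the training set.
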